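# Which martingale does empirical dual optimization select?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual form of an optimal stopping problem has many minimizers. We determine which one is approached by sample average approximation when the first martingale increment is fitted from a growing polynomial basis. For an essentially arbitrary stopping problem, and whatever family is used for the later increments, convergence of the upper bound forces the variance of the pathwise maximum to grow at least like the square of the number of basis functions. The selected first increment has a universal shape, given by the minimizer of white noise over a set of band-limited densities. Under conditions on the later increments we obtain the exact limit law of the variance, and the pathwise maximum tends to zero in probability although its mean tends to the true value. We also find precisely how much randomization of the initial cash-flow is needed to remove this effect.

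*Keywords:* Optimal stopping, duality, sample average approximation, randomization, white noise

*MSC:* 60G40, 65C05, 91G60, 60F17

## 1 Introduction

Upper bounds for the prices of Bermudan derivatives are commonly computed by martingale duality. Let $Z=(Z_j)_{j=0,\dots,J}$ be a nonnegative square-integrable process adapted to a filtration $(\mathcal F_j)$, with $\mathcal F_0$ trivial and $Z_0=0$. Assume that $y^*:=\sup_\tau \mathsf E[Z_\tau]$ is positive. By Rogers [2002] and Haugh and Kogan [2004],
$$y^*=\inf_M \mathsf E[X(M)],\qquad X(M):=\max_{j=0,\dots,J}(Z_j-M_j), \tag{1.1}$$
where $M$ runs over the martingales with $M_0=0$. A minimizer is called *weakly optimal*. It is *surely optimal* if $X(M)=y^*$ almost surely, as is the case for the Doob martingale of the Snell envelope.

The method of Desai et al. [2012] replaces the expectation in (1.1) by an average over $n$ training trajectories and minimizes over a linear family by linear programming. The resulting martingale $\hat M$ is then evaluated on an independent testing sample. The cost of this second step is governed by the variance of $X(\hat M)$.

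Schoenmakers et al. [2013] observed that this variance need not tend to zero. Remedies include variance penalization (Belomestny [2013]), strict convexification (Alfonsi et al. [2024]) and randomized martingales (Belomestny and Schoenmakers [2021], who also characterize all weakly optimal martingales).

Our starting point is Belomestny, Bender and Schoenmakers [2021], henceforth BBS, who replace $Z_0$ by an independent random variable $A$. They motivate this by three observations. Weakly optimal martingales with arbitrarily large variance exist (their Proposition 2.1). In a one-parameter example, the empirical minimizer approaches the endpoints of the interval of weakly optimal parameters (their Proposition 3.1). Finally, in an experiment with Legendre polynomials, the median and the range of the standard deviations increase with the degree (their Section 6.1). They tentatively attribute this to the way the interior point solver chooses among nearly optimal martingales.

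These results show that a bad martingale may be selected. We ask which martingale is actually selected when the basis grows, and how large its variance is. To our knowledge, no growth rate or limit law for this variance has been obtained before.

Suppose the first increment is a polynomial of degree $K$ in each of $D$ independent uniform variables, where $K\to\infty$ and $n/K^{2D}\to\infty$. Our answer has three parts.

- If the upper bound converges to $y^*$, the first increment is asymptotically a short position in the polynomial density that is most underrepresented in the training sample. The variance is then at least of order $K^{2D}$. This holds for every exact minimizer and for an arbitrary family of later increments.
- If the later family is sufficiently accurate and not too large, the upper bound does converge, and $K^{-2D}\mathsf{Var}[X(\hat M)]$ converges in law to $(y^*)^2\,\Xi$. The positive, nondegenerate random variable $\Xi$ depends only on $D$.
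- Randomization replaces $y^*$ in this limit by $(y^*-a)^+$, where $a$ is an explicit quantile of $A$. The transition occurs when the number of randomized trajectories is of order $K^D\sqrt n$.

Several ideas behind these results are known. For a fixed parameter set, sampling noise breaks ties among minimizers through a Gaussian process, see Shapiro [1991]. The sample size $K^{2D}$ is familiar from polynomial least squares, see Cohen et al. [2013] and Chkifa et al. [2015]. Our rescaling is the classical Mehler–Heine scaling of polynomials at an endpoint. A related link between random extremal problems and band-limited functions appears in the work of Sen and Virág [2013] on Toeplitz matrices.

Section 2 recalls the required facts on duality and explains the mechanism, which Section 3 exhibits for step functions. Section 4 identifies the selected first increment, and Section 5 gives the limit law with and without randomization. Section 6 contains two examples, including that of BBS. The proofs are collected in Section 7.

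## 2 Duality, the first increment, and the source of the variance

Write $M_j=M_1+N_j$ for $j\ge1$, where $N$ is a martingale with $N_0=N_1=0$. Then
$$X(M)=(\theta(N)-M_1)^+,\qquad \theta(N):=\max_{j=1,\dots,J}(Z_j-N_j).$$
Let $Y^*$ be the Snell envelope, so that $y^*=\mathsf E[Y_1^*]$. Let $N^*$ correspond to its Doob martingale, and let $\tau\geq 1$ be an optimal stopping time from date 1. We have
$$\theta(N)\ge Z_1\ge0,\qquad \theta(N)\ge Z_\tau-N_\tau,\qquad \theta(N^*)=Y_1^*. \tag{2.1}$$
Since $\mathsf E[Z_\tau-N_\tau|\mathcal F_1]=Y_1^*$, Jensen's inequality gives
$$\mathsf E[X(M)]\ge \mathsf E[(Y_1^*-M_1)^+]=y^*+\mathsf E[(M_1-Y_1^*)^+]. \tag{2.2}$$

Throughout, $\mathsf E_n$ is the average over the training sample. The symbols $\mathsf E$, $\mathsf P$, $\mathsf{Var}$ and the $L^p$-norms of random variables refer to a fresh trajectory, with the training sample held fixed. Expectation over the training sample is denoted by $\mathbb E$. Minimizers are assumed to exist and to be chosen measurably, but are otherwise arbitrary.

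To see the mechanism, let $q\ge0$ be $\mathcal F_1$-measurable with mean one. The choice $M_1=Y_1^*-y^*q$, $N=N^*$ gives $X(M)=y^*q$. All these martingales are weakly optimal, and their empirical objective is $y^*\mathsf E_n[q]$. The fluctuation of $\mathsf E_n[q]$ is proportional to the standard deviation of $q$. Hence the densities with large variance offer the largest in-sample gains.

## 3 A first example: step functions

For step functions the effect can be seen without asymptotics. Let $B_1,\dots,B_K\in\mathcal F_1$ be a partition into events of probability $1/K$. Let $z_k$ be the essential infimum of $Z_1$ on $B_k$, and put $\bar z:=K^{-1}\sum_k z_k$.

**Proposition 3.1** *Let $\hat M$ minimize $\mathsf E_n[X(M)]$, where $M_1$ ranges over all centered step functions on this partition and $N$ over an arbitrary family. If $B_l$ contains strictly fewer training trajectories than every other $B_k$, then $X(\hat M)\ge K\bar z$ on $B_l$. In particular,*
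$$\mathsf E[X(\hat M)^2]\ge K\bar z^2 .$$

For fixed $K$, such an index $l$ exists with probability tending to one as $n\to\infty$. For polynomials we shall find a spike that is much narrower.

## 4 The martingale selected without randomization

Let $U$ be $\mathcal F_1$-measurable and uniform on $[0,1]^D$. Denote by $\mathcal P_K$ the polynomials of degree at most $K$ in each variable, and by $\mathcal P_K^0$ those with $\mathsf E[f(U)]=0$. We optimize over
$$M_j=-f(U)+N_j\quad (j\ge1),\qquad f\in\mathcal P_K^0,\quad N\in\mathcal N_n, \tag{4.1}$$
where $\mathcal N_n$ is a set of square-integrable martingales with $N_0=N_1=0$. From now on $K=K(n)$, and we assume
$$K\to\infty,\qquad \varepsilon_n:=\sqrt{\kappa/n}\to0,\qquad\text{where }\kappa:=K^{2D}. \tag{4.2}$$
The *least sampled density* is
$$q_n\in\arg\min\{\mathsf E_n[q(U)]:\ q\in\mathcal P_K,\ q\ge0\text{ on }[0,1]^D,\ \mathsf E[q(U)]=1\}.$$
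It does not depend on the cash-flow.

To describe its limit we magnify the corners of the cube. Define $t_K:[0,1)^D\to[-K^2/2,K^2/2)^D$ coordinatewise by $u\mapsto K^2u$ for $u<1/2$ and $u\mapsto K^2(u-1)$ for $u\ge1/2$. Put $T_Kf:=\kappa^{-1}f\circ t_K^{-1}$ on this box and $T_Kf:=0$ outside. Then
$$\|T_Kf\|_1=\|f\|_1,\qquad \|T_Kf\|_2^2=\kappa^{-1}\|f\|_2^2 .$$

Call $g\in L^1\cap L^\infty(\mathbb R^D)$ *band-limited* if, for every $\sigma\in\{\pm1\}^D$, the function $s\mapsto g(\sigma_1s_1^2,\dots,\sigma_Ds_D^2)$ has its distributional Fourier transform supported in $[-2,2]^D$. Set
$$\mathcal G:=\Big\{g\text{ band-limited}:\ g\ge0,\ \int g\le1\Big\}.$$
Let $W$ be white noise on $\mathbb R^D$, that is, the centered Gaussian process on $L^2(\mathbb R^D)$ with covariance $\int gg'$.

**Proposition 4.1** *The set $\mathcal G$ is compact in $L^2$, and $W$ has a continuous version on it. Almost surely $W$ has a unique minimizer $g^*$ on $\mathcal G$, and $\int g^*=1$. The variables*
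$$\Lambda:=-W(g^*),\qquad \Xi:=\|g^*\|_2^2$$
*are almost surely positive, $\Lambda$ has no atoms, and $\Xi$ is bounded and not almost surely constant. Moreover, $T_Kq_n\to g^*$ in law in $L^2$. In particular, $\Xi_n:=\kappa^{-1}\|q_n\|_2^2\to\Xi$ in law.*

The next theorem makes no assumption on $\mathcal N_n$. This family may be nonlinear and need not contain $N^*$.

**Theorem 4.2** *Suppose that $Z_1\ge z(U)$, where $z\ge0$ is continuous almost everywhere and $\mathsf E[z(U)]>0$. Let $\hat M$ minimize $\mathsf E_n[X(M)]$ over (4.1), and suppose that $\mathsf E[X(\hat M)]\to y^*$ in probability. Then there are random numbers $\mu_n\in[\mathsf E[z(U)],\,y^*]$ such that*
$$\|\hat M_1+\mu_nq_n(U)\|_2=o_P(K^D)$$
*and*
$$\mathsf{Var}[X(\hat M)]\ge K^{2D}\big(\mu_n^2\,\Xi_n-o_P(1)\big).$$

Since $\|q_n\|_2$ is of exact order $K^D$, the first assertion identifies $\hat M_1$ to leading order. The stopping problem enters only through the scalar $\mu_n$.

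## 5 How much randomization is needed

Let $A\ge0$ be integrable and independent of $\mathcal F_J$, with $\mathsf P(A\le y^*)>0$. We randomize the initial cash-flow of only the first $r_n\le n$ training trajectories, using independent copies $A^i$ of $A$. Thus $\hat M$ now minimizes
$$Q_n(M):=\frac1n\sum_{i\le r_n}\max\{A^i,X^i(M)\}+\frac1n\sum_{r_n<i\le n}X^i(M) \tag{5.1}$$
over (4.1). The plain method is the case $r_n=0$, and the method of BBS is the case $r_n=n$.

We assume that $\mathcal N_n$ lies in a linear space of dimension at most $d_n\geq1$, that $\|N_J\|_2\le H_n$ on $\mathcal N_n$, and that
$$d_nH_n^2=o(\kappa),\qquad \inf_{N\in\mathcal N_n}\|N_J-N_J^*\|_2=o(\varepsilon_n). \tag{5.2}$$

**Theorem 5.1** *Assume (5.2), and let $Y_1^*=y(U)$ with $y\geq 0$ continuous almost everywhere. Suppose that $r_n/(K^D\sqrt n)\to c\in[0,\infty]$, and put*
$$a_c:=\inf\{x\ge0:\ c\,\mathsf P(A>x)\le\Lambda\},\qquad\text{with }\infty\cdot0:=0.$$
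*Thus $a_0=0$ and $a_\infty=\operatorname{ess\,sup}A$. Then:*

(i) Bias: *$\mathsf E[X(\hat M)]\to y^*$ in probability.*

(ii) Variance: *In law,*
$$K^{-2D}\,\mathsf{Var}[X(\hat M)]\longrightarrow\big((y^*-a_c)^+\big)^2\,\Xi .$$

(iii) Testing step: *If $r_n=0$, the average of $X(\hat M)$ over an independent testing sample of size $o(K^{2D})$ tends to $0$ in probability.*

**Discussion:** By (iii), the upper biased estimator of the plain method converges to zero, rather than to $y^*$, if the testing sample is too small to find the spike.

By (ii), randomizing $o(K^D\sqrt n)$ trajectories has no effect to leading order. If $r_n\gg K^D\sqrt n$, which allows $r_n/n\to0$, the leading term disappears exactly when $\operatorname{ess\,sup}A\ge y^*$. Theorem 4.1 of BBS requires the support of $A$ to reach $y^*$. If it stops short by $\delta>0$, then a variance of order $\delta^2K^{2D}$ remains.

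For comparison we bound the variance under full randomization. The estimate in Theorem 4.2 of BBS assumes a fixed almost sure bound on $X(M)$, which the unconstrained family (4.1) does not satisfy.

**Theorem 5.2** *Let $\mathcal N_n=\{N^*\}$, $Y_1^*=y(U)$ and $r_n=n$. Suppose that $A$ has a density that is continuous and positive near $y^*$. Put $e_K:=\min_{p\in\mathcal P_K}\|y-p\|_2$ and $h_n:=K^D/n+e_K^2$. Then*
$$\mathsf E[(X(\hat M)-y^*)^2]=O_P\big(h_n+K^{2D}h_n^2\big).$$

## 6 Examples

### 6.1 The Legendre example of BBS

Here $D=1$, $J=2$, $Z_1=2U$, $Z_2=1$ and $\mathcal N_n=\{0\}=\{N^*\}$. Hence $y(u)=\max\{2u,1\}$ and $y^*=5/4$. Without randomization, Theorem 5.1 gives
$$K^{-1}\sqrt{\mathsf{Var}[X(\hat M)]}\longrightarrow\tfrac54\sqrt\Xi\quad\text{in law}.$$
As $\Xi$ is positive and nondegenerate, both the level and the spread of the standard deviation grow linearly in $K$, for every exact solver.

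The Legendre coefficients listed by BBS are $O(k^{-2})$, so $e_K^2=O(K^{-3})$. With their randomization, Theorem 5.2 therefore yields
$$\mathsf E[(X(\hat M)-y^*)^2]=O_P\big(K/n+K^{-3}+K^4/n^2\big),$$
which tends to zero. Their experiment without randomization keeps $n/K^2=2000$ fixed. Our results concern the limit in which this ratio tends to infinity.

### 6.2 Polynomial bases at every date

Let $(S_j)$ be a Markov chain in $[0,1]^D$ with $S_1=U$, and suppose that $Y_j^*=v_j(S_j)$ with Lipschitz functions $v_j$. Following the construction of Desai et al. [2012], let $\mathcal N_n$ consist of the martingales
$$N_j=\sum_{i=2}^j\big(p_i(S_i)-\mathsf E[p_i(S_i)|\mathcal F_{i-1}]\big),\qquad p_i\in\mathcal P_K,$$
with $\|N_J\|_2\le H$, for a fixed $H>\|N_J^*\|_2$. Then $d_n\le J(K+1)^D$, and by Jackson's theorem the infimum in (5.2) is $O(1/K)$. So Theorem 5.1 applies whenever $K^{2D}\ll n\ll K^{2D+2}$, although the family need not contain the Doob martingale.

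It matters here that the first increment has its own coefficients. Our results do not cover families whose coefficients are shared across dates.

## 7 Proofs

### 7.1 Preliminaries

Constants $C$ do not depend on $n$, $K$, or the parameter $R$ below. A *cell* is a product of $D$ open intervals of the form $\pm(k^2/2,(k+1)^2/2)$, $k\in\mathbb N_0$. Up to null sets, the cells tile $\mathbb R^D$ and each box $[-K^2/2,K^2/2)^D$. Their side lengths are $k+1/2$, so their volumes satisfy
$$\sum_I|I|^{-2}<\infty.$$
Let $\Gamma_R$ be the union of the finitely many cells with $|I|\le R$.

For $S\subset\{1,\dots,D\}$, let $\partial_S=\prod_{i\in S}\partial_i$, and let $|I|_S$ be the product of the side lengths of $I$ in the directions $S$. Put
$$[g]_I:=\sum_S|I|_S\int_I|\partial_Sg|.$$
Define the rescaled empirical process and its local discrepancies by
$$W_n(g):=\sqrt{\kappa n}\,(\mathsf E_n-\mathsf E)[g(t_K(U))],\qquad \omega_{n,I}:=|I|^{-1}\sup_{\text{boxes }B\subset I}|W_n(1_B)|.$$
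Thus $(\mathsf E_n-\mathsf E)[f(U)]=\varepsilon_nW_n(T_Kf)$.

**Lemma 7.1** *If $g$ is smooth with bounded derivatives on $I$, then*
$$\sup_I|g|\le[g]_I/|I|,\qquad |W_n(g1_I)|\le C\omega_{n,I}[g]_I. \tag{7.1}$$
*For $f\in\mathcal P_K$, and for $n\ge\kappa$ respectively,*
$$\sum_I[T_Kf]_I\le C\|f\|_1,\qquad \mathbb E[\omega_{n,I}^4]\le C|I|^{-2}. \tag{7.2}$$

**Proof.** We use the argument behind the Koksma–Hlawka inequality. On $[0,1]$ we have $g(x)=\int g+\int(t-1_{\{t>x\}})g'(t)\,dt$. Applying this in each variable gives, on the unit cube,
$$g(x)=\sum_S\int\prod_{i\in S}(t_i-1_{\{t_i>x_i\}})\,\partial_Sg(t)\,dt .$$
Each kernel is bounded by one. As a function of $x$, it is a combination of at most $2^D$ indicators of boxes, with coefficients bounded by one. Rescaling to $I$ proves (7.1).

For univariate polynomials of degree at most $K$, the Bernstein and Markov inequalities (DeVore and Lorentz [1993], Chapters 4 and 8) state that
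$$\int_0^1\Big(\frac{\sqrt{u(1-u)}}K+\frac1{K^2}\Big)|p'(u)|\,du\le C\|p\|_1,\qquad \|p'\|_\infty\le2K^2\|p\|_\infty. \tag{7.3}$$
If $t_K(u)$ lies in an interval with index $k$, the weight in (7.3) is at least $(k+1/2)/(2K^2)$. Applying (7.3) in each variable of $S$ proves the first part of (7.2).

For a pointwise measurable VC class with envelope $F$, Theorem 2.14.1 of van der Vaart and Wellner [1996] gives $\mathbb E\sup_h|\sqrt n(\mathsf E_n-\mathsf E)[h]|^4\le C\,\mathbb E[(\mathsf E_n[F^2])^2]$. Apply this to the boxes in $I$ with $F=1_I$, which has mean at most $p:=|I|/\kappa$. Since $np\ge2^{-D}$,
$$|I|^4\,\mathbb E[\omega_{n,I}^4]\le C\kappa^2(p^2+p/n)\le C|I|^2.\qquad\blacksquare$$

In particular, for $f\in\mathcal P_K$ and $n\geq\kappa$,
$$\|f\|_\infty\le C\kappa\|f\|_1,\qquad \mathbb E\sup_{f\in\mathcal P_K,\ \|f\|_1\le1}|(\mathsf E_n-\mathsf E)[f(U)]|\le C\sqrt{\kappa/n}. \tag{7.4}$$
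By desymmetrization, the Rademacher complexity of this ball is also at most $C\sqrt{\kappa/n}$.

Let $\mathcal K$ be the closure in $L^2$ of $\bigcup_K\{T_Kf: f\in\mathcal P_K,\ \|f\|_1\le1\}$.

**Lemma 7.2** *The set $\mathcal K$ is compact. Its elements are smooth on each cell and satisfy $\sum_I[g]_I\le C$. Convergence in $\mathcal K$ implies uniform convergence of all derivatives on each cell. Moreover, $W_n$ converges in law in $C(\mathcal K)$ to a continuous version of $W$.*

**Proof.** Let $g=T_Kf$ with $\|f\|_1\le1$. By (7.4) and the second part of (7.3), $g$ and each of its derivatives are bounded on the cells, uniformly in $K$ and $f$. Outside $\Gamma_R$ we have $|g|\le C/R$, so $\int_{\Gamma_R^c}g^2\le C/R$. The assertions on $\mathcal K$ follow from the Arzelà–Ascoli theorem and Fatou's lemma.

For $g,g'\in\mathcal K$, (7.1) gives
$$|W_n(g)-W_n(g')|\le C\sup_I\omega_{n,I}\sum_{I\subset\Gamma_R}[g-g']_I+C\sup_{I\not\subset\Gamma_R}\omega_{n,I}.$$
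By (7.2), the first supremum is bounded in $L^4$, and the second tends to zero in $L^4$ as $R\to\infty$, both uniformly in large $n$. For fixed $R$, the finite sum tends to zero uniformly as $\|g-g'\|_2\to0$, by compactness. As $W_n(0)=0$, the sequence $(W_n)$ is tight.

Finally, $W_n(g)$ is a sum of independent centered terms bounded by $C\varepsilon_n$, and the covariance of $W_n(g)$ and $W_n(g')$ tends to $\int gg'$. Lindeberg's theorem identifies the limit. ■

We extend $W$ to multiples of $\mathcal K$ by homogeneity. The next lemma uses periodization, a classical device due to Levitan.

**Lemma 7.3** (i) *If $f_K\in\mathcal P_K$ are bounded in $L^1$ and $T_Kf_K\to g$ in $L^2$ along a sequence $K\to\infty$, then $g$ is band-limited.*

(ii) *If $g\ge0$ is band-limited, there are nonnegative $p_K\in\mathcal P_K$ with $\int p_K=\int g$ and*
$$\sum_I|I|\sup_I|T_Kp_K-g|\to0 .$$
*In particular, $\mathcal G\subset\mathcal K$.*

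(iii) *For each cell $I$ in the range of $t_K$ there is a nonnegative $b_I\in\mathcal P_K$ with $b_I\ge1$ on $t_K^{-1}(I)$ and $\int b_I\le C|I|/\kappa$.*

**Proof.** By the reflections $u_i\mapsto1-u_i$, and by summing over orthants in (ii), it suffices to treat the positive orthant.

(i) The functions $s\mapsto\kappa^{-1}f_K(\sin^2(s_1/K),\dots,\sin^2(s_D/K))$ are uniformly bounded trigonometric polynomials with frequencies in $[-2,2]^D$. By Lemma 7.2 they converge almost everywhere, hence as tempered distributions, to $g(s_1^2,\dots,s_D^2)$.

(ii) Let $\Phi\geq 0$ be continuous and even in each variable, with spectrum in $[-2,2]^D$ and $\Phi(s)\le C\prod_i(1+|s_i|)^{-4}$. Its periodization with period $\pi K$ has only the frequencies $2j/K$ with $|j_i|\le K$, and is even in each variable. Hence
$$(\Pi_K\Phi)\big(\sin^2(s_1/K),\dots,\sin^2(s_D/K)\big):=\sum_{l\in\mathbb Z^D}\Phi(s+\pi Kl)$$
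defines an element of $\mathcal P_K$ that is nonnegative on the cube.

The function $\Psi(s):=(\sin(s/2)/(s/2))^4$ has spectrum in $[-2,2]$. Let $g$ be supported in the positive orthant, let $\Phi_0$ be the continuous version of $g(s_1^2,\dots,s_D^2)$, and put
$$\Phi_\delta(s):=\Phi_0((1-2\delta)s)\prod_i\Psi(2\delta s_i),\qquad p_{K,\delta}:=\kappa\,\Pi_K\Phi_\delta,\qquad 0<\delta<1/2 .$$
Define $g_\delta(t):=\Phi_\delta(\sqrt{t_1},\dots,\sqrt{t_D})$ on the positive orthant and $g_\delta:=0$ elsewhere. Then $g_\delta\to g$ in $L^1$ as $\delta\to0$, by continuity of dilations and dominated convergence.

For $t=t_K(u)$, put $s_i=K\arcsin\sqrt{u_i}\in[0,\pi K/2]$. Then $s_i\ge\sqrt{|t_i|}$ and $\sum_{l\in\mathbb Z}(1+|s_i+\pi Kl|)^{-4}\le C(1+s_i)^{-4}$. Consequently
$$0\le T_Kp_{K,\delta}(t)\le C_\delta\prod_i(1+|t_i|)^{-2}. \tag{7.5}$$
For fixed $t$ and $K\to\infty$, we have $s_i\to\sqrt{t_i}$ if $t_i>0$ and $s_i\to\infty$ if $t_i<0$. So $T_Kp_{K,\delta}\to g_\delta$ almost everywhere, and by (7.5) also in $L^1$.

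A diagonal choice of $\delta$ and a normalization give $p_K\ge0$ with $\int p_K=\int g$ and $T_Kp_K\to g$ in $L^1$. By boundedness the convergence holds in $L^2$, hence uniformly on each cell. Moreover, Lemma 7.1 and (7.5) give
$$\sum_{I\not\subset\Gamma_R}|I|\sup_IT_Kp_K\le C\|p_K-p_{K,\delta}\|_1+C_\delta\sum_{I\not\subset\Gamma_R}|I|^{-3}.$$
The right-hand side vanishes on letting $K\to\infty$, then $R\to\infty$, then $\delta\to0$. Since $\sum_I|I|\sup_Ig<\infty$ by Lemma 7.2, this proves (ii).

(iii) By taking products we may assume $D=1$. The cell with index $k<K$ corresponds to an interval of values of $s$ contained in $[s_k,s_k+1]$, where $0\le s_k\le k$. Take $b_I:=\Psi(1)^{-1}\Pi_K[\Psi(\cdot-s_k)+\Psi(\cdot+s_k)]$. Then $b_I\geq1$ on $t_K^{-1}(I)$, and
$$\int_0^1b_I=\frac1{\Psi(1)}\int_{\mathbb R}\Psi(s-s_k)\frac{|\sin(2s/K)|}K\,ds\le\frac{C(k+1)}{K^2}.\qquad\blacksquare$$

**Coupling.** We use the extended Skorokhod theorem (Kallenberg [2002], Corollary 6.12). It says that if $F_n(\xi_n)$ converges in law in a Polish space, with $\xi_n$ taking values in a Borel space, then there are copies of the $\xi_n$ for which the convergence is almost sure. Each proof below involves only countably many real statistics of the training sample, which we take as $\xi_n$. We may therefore assume that, almost surely, $W_n\to W$ uniformly on $\mathcal K$ and any given countable collection of $o_P(1)$ terms tends to zero. We then argue for a fixed realization, on which constants may depend.

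### 7.2 Proof of Proposition 3.1

Let $m_k$ be the value of $\hat M_1$ on $B_k$, and let $n_k$ be the number of training trajectories in $B_k$. Suppose that $m_k<z_k$ for some $k\ne l$. By (2.1), all training trajectories in $B_k$ have $X^i(\hat M)>0$. Raise $m_k$ and lower $m_l$ by the same small $\delta>0$. This preserves centering and decreases the objective by at least $\delta(n_k-n_l)/n>0$, a contradiction.

Hence $-m_l=\sum_{k\ne l}m_k\ge\sum_{k\ne l}z_k$. On $B_l$ we obtain $X(\hat M)\ge z_l-m_l\ge K\bar z$. ■

### 7.3 Proof of Proposition 4.1

Convergence in $\mathcal K$ is bounded and pointwise almost everywhere, so it preserves the conditions defining $\mathcal G$. Thus $\mathcal G$ is a closed subset of $\mathcal K$, the process $W$ is continuous on it, and $\|\cdot\|_2$ is bounded on it. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimizer (Kim and Pollard [1990], Lemma 2.6). This defines $g^*$.

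For $a>0$, put $g_a(t):=\prod_i(\Psi(\sqrt{t_i}-a)+\Psi(\sqrt{t_i}+a))$ on the positive orthant and $g_a:=0$ elsewhere. Then $g_a/\|g_a\|_1\in\mathcal G$. As $a\to\infty$, $g_a\to0$ locally uniformly, while its $L^1$- and $L^2$-norms diverge. Hence $g_a/\|g_a\|_2\to0$ weakly in $L^2$.

For every $k$ we can therefore choose $k$ of the variables $W(g_a)$ with correlation matrix arbitrarily close to the identity. All of them are nonnegative on $\{\Lambda=0\}$, so this event has probability at most $2^{-k}$. Thus $\Lambda>0$ almost surely. It follows that $\Xi>0$ and, by homogeneity, $\int g^*=1$.

The distribution function of $\Lambda$ is log-concave, because $\Lambda$ is a convex function of $W$ and Gaussian measures are log-concave. It is positive on $(0,\infty)$, because centered balls in $C(\mathcal K)$ have positive Gaussian measure. So it is continuous on $(0,\infty)$, and $\Lambda$ has no atoms.

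Next fix $R$. For large $a$ there is a bounded set $B\subset\Gamma_R^c$ on which $g_a/\|g_a\|_1$ has mass at least $1-1/R$. Every maximizer of $g\mapsto\int_Bg$ on $\mathcal G$ then has $\int_{\Gamma_R}g\le1/R$. As $g\le C$ everywhere and $g\le C/R$ outside $\Gamma_R$, it has $\|g\|_2^2\le C/R$.

As $\beta\to\infty$, the minimizer of $g\mapsto W(g)-\beta\int_Bg$ approaches this set of maximizers. By the Cameron–Martin theorem, the law of the shifted process is equivalent to that of $W$. Hence $\Xi\le2C/R$ with positive probability. As $R$ is arbitrary and $\Xi>0$, the variable $\Xi$ is not constant.

Finally, work under the coupling, and let $p_K^*$ be the densities given by Lemma 7.3(ii) for $g^*$. By Lemma 7.3(i), every limit point $g$ of $T_Kq_n$ lies in $\mathcal G$. Since $W_n(T_Kq_n)\le W_n(T_Kp_K^*)\to-\Lambda$, we get $g=g^*$. ■

### 7.4 Proof of Theorem 4.2

Write $\hat M_1=-f_n(U)$, $g_n:=T_Kf_n$ and $\hat X:=X(\hat M)$. Put $\Omega_R:=\{t_K(U)\in\Gamma_R\}$, so that $\mathsf P(\Omega_R)\le|\Gamma_R|/\kappa$. We work under the coupling. The following lemma does not use the minimizing property of $\hat M$.

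**Lemma 7.4** *Suppose that $\mathsf E[\hat X]\to y^*$. Then $(g_n)$ lies in a multiple of $\mathcal K$. If $g_n\to g$ along a subsequence, then $g$ is nonnegative and band-limited, $\mu:=\int g\le y^*$, and*
$$W_n(g_n)\to W(g)\ge-\Lambda\mu,\quad\text{with equality only if }g=\mu g^*. \tag{7.6}$$
*Along the same subsequence,*
$$\lim_{R\to\infty}\limsup_n\mathsf E[\hat X1_{\Omega_R^c}]\le y^*-\mu. \tag{7.7}$$

**Proof.** By (2.1), $\hat X\ge f_n(U)^+$. As $f_n$ is centered, $\|f_n\|_1\le2\mathsf E[\hat X]$, which proves the first claim. By (2.2),
$$\int_{\Gamma_R}g_n^-=\mathsf E[\hat M_1^+1_{\Omega_R}]\le\mathsf E[Y_1^*1_{\Omega_R}]+\mathsf E[\hat X]-y^*\to0,$$
so $g\ge0$. Furthermore $\mathsf E[\hat X1_{\Omega_R}]\ge\int_{\Gamma_R}g_n\to\int_{\Gamma_R}g$, which gives $\mu\le y^*$ and (7.7). By Lemma 7.3(i), $g$ is band-limited, so $g\in\mu\mathcal G$. Now (7.6) follows from Proposition 4.1. ■

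Take a subsequence as in the lemma. Let $\theta^i$ be the training values of $\theta(\hat N)$. The polynomial $f_n$ minimizes the convex function $\sum_i(\theta^i+f(U^i))^+$ on $\mathcal P_K^0$. Hence there are $w_i\in[0,1]$, equal to one whenever $\theta^i+f_n(U^i)>0$, such that $\sum_iw_if(U^i)=0$ for all $f\in\mathcal P_K^0$.

Consider the nonnegative measure
$$\nu_n:=\frac1{n\varepsilon_n}\sum_{i=1}^n(1-w_i)\delta_{U^i},$$
with total mass $\ell_n$. Splitting a polynomial into its mean and its centered part gives
$$\nu_n(p)=W_n(T_Kp)+\ell_n\int p,\qquad p\in\mathcal P_K. \tag{7.8}$$
By (2.1), on the support of $\nu_n$ we have
$$f_n\le-z\le0. \tag{7.9}$$
We test (7.8) with three kinds of polynomials.

*Step 1.* There are polynomials $\tilde z\le z$ with $\int\tilde z$ arbitrarily close to $\int z$. Indeed, the lower semicontinuous envelope of $z$ equals $z$ almost everywhere and is an increasing limit of continuous functions, to which Weierstrass' theorem applies.

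For a fixed such $\tilde z$ we have $T_K\tilde z\to0$ in $L^2$. So (7.8) and (7.9) give
$$0\ge\nu_n(f_n+\tilde z)=W(g)+o(1)+\ell_n\int\tilde z.$$
Thus $\ell_n$ is bounded. Passing to a further subsequence with $\ell_n\to\ell$, we obtain
$$W(g)+\ell\int z\le0. \tag{7.10}$$

*Step 2.* Since $0\le\nu_n(p_K^*)\to-\Lambda+\ell$, we have $\ell\ge\Lambda>0$.

*Step 3.* By (7.8) and Lemma 7.3(iii), $\nu_n(t_K^{-1}(I))\le\nu_n(b_I)\le C|I|/\kappa$. Let $p_K\ge0$ approximate $g$ as in Lemma 7.3(ii). By (7.9), $p_K\le p_K-f_n$ on the support of $\nu_n$. Therefore
$$0\le\nu_n(p_K)\le C\sum_{I\subset\Gamma_R}|I|\sup_I|T_Kp_K-g_n|+C\sum_{I\not\subset\Gamma_R}|I|\sup_IT_Kp_K .$$
Letting $n\to\infty$ and then $R\to\infty$ shows that $\nu_n(p_K)\to0$. By (7.8),
$$W(g)+\ell\mu=0. \tag{7.11}$$

Now (7.10) and (7.11) give $\mu\ge\int z$. Moreover $W(g)=-\ell\mu\le-\Lambda\mu$, so $g=\mu g^*$ by (7.6).

Every limit point of $(g_n)$ is thus of the form $\mu g^*$ with $\int z\le\mu\le y^*$. Let $\mu_n$ minimize $\|g_n-\mu T_Kq_n\|_2$ over this interval. As $T_Kq_n\to g^*$, the minimum tends to zero, which is the first assertion. The second follows because $\mathsf E[\hat X^2]\ge\kappa\|g_n^+\|_2^2$ and $\mathsf E[\hat X]$ is bounded. ■

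### 7.5 Proof of Theorem 5.1

Keep the notation of Section 7.4. Put $\rho_n:=r_n/n$, so that $\rho_n/\varepsilon_n\to c$. Let $\gamma(x):=\mathsf E[(A-x)^+]$ and $\bar a:=\operatorname{ess\,sup}A$. Then
$$Q_n(M)=\mathsf E_n[X(M)]+\frac1n\sum_{i\le r_n}(A^i-X^i(M))^+.$$
By (5.2) and Doob's inequality, there are $N^{(n)}\in\mathcal N_n$ with
$$\mathsf E_n[|\theta(N^{(n)})-y(U)|]=o_P(\varepsilon_n). \tag{7.12}$$

*Step 1: uniform estimates.* Fix $b>0$ and restrict (4.1) to $\|f\|_1\le b$. Consider a sample of size $m$ with $m/\kappa\to\infty$. By (7.4), the class of the variables $f(U)$ has Rademacher complexity at most $Cb\sqrt{\kappa/m}$. For each $j$, the class of the variables $N_j$ has complexity at most $H_n\sqrt{d_n/m}$.

Apply the contraction principle to $\max\{x,x'\}=(x+x'+|x-x'|)/2$. It shows that the complexities of the classes $\{X(M)\}$ and $\{\max\{A,X(M)\}\}$ tend to zero. By symmetrization, uniformly over the restricted family,
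$$\mathsf E_n[X]=\mathsf E[X]+o_P(1),\qquad Q_n=\mathsf E_n[X]+\rho_n\mathsf E[\gamma(X)]+o_P(\varepsilon_n+\rho_n). \tag{7.13}$$
For the second relation take $m=r_n$ if $c>0$. If $c=0$, both the empirical and the expected randomization terms are $O_P(\rho_n)=o_P(\varepsilon_n)$.

The same argument and homogeneity give $\mathsf E_n[f(U)^+]\ge(1/2-o_P(1))\|f\|_1$, uniformly on $\mathcal P_K^0$. Comparison with $f=0$, $N=N^{(n)}$ gives
$$\mathsf E_n[f_n(U)^+]\le Q_n(\hat M)\le y^*+\mathsf E[A]+o_P(1).$$
With $b=3(y^*+\mathsf E[A])$, it follows that (7.13) applies to $\hat M$.

Finally, the variables $N_\tau$ are centered, have $L^2$-norm at most $H_n$, and lie in a space of dimension at most $d_n$. Hence
$$\sup_{N\in\mathcal N_n}|\mathsf E_n[Z_\tau-N_\tau]-y^*|=O_P\big((1+H_n\sqrt{d_n})/\sqrt n\big)=o_P(\varepsilon_n). \tag{7.14}$$
We now pass to the coupling. In the next step it suffices to use countably many $x$ and $\tilde y$.

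*Step 2: an upper bound for the minimum.* Let $x\in[0,y^*)$. As in Section 7.4, choose a polynomial $\tilde y\le y$ whose mean $\bar y\ge x$ is close to $y^*$. Put
$$f:=x-\tilde y+(\bar y-x)p_K^*\in\mathcal P_K^0.$$
Then $y+f\ge x$. Since $n^{-1/2}=o(\varepsilon_n)$,
$$\mathsf E_n[(y+f)(U)]=y^*-\varepsilon_n\Lambda(\bar y-x)+o(\varepsilon_n).$$
For the pair $(f,N^*)$, the randomization term is at most $n^{-1}\sum_{i\le r_n}(A^i-x)^+$, which vanishes if $x\ge\bar a$. Replace $N^*$ by $N^{(n)}$ using (7.12), and let $\bar y\uparrow y^*$. We obtain
$$Q_n(\hat M)\le y^*-\varepsilon_n\Lambda(y^*-x)+\rho_n\gamma(x)+o(\varepsilon_n+\rho_n) \tag{7.15}$$
and, if $\bar a<y^*$,
$$Q_n(\hat M)\le y^*-\varepsilon_n\Lambda(y^*-\bar a)+o(\varepsilon_n). \tag{7.16}$$

*Step 3: the bias.* By (7.13), Jensen's inequality, and (7.15) with $x\uparrow y^*$,
$$\mathsf E[\hat X]+\rho_n\gamma(\mathsf E[\hat X])\le y^*+\rho_n\gamma(y^*)+o(1).$$
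On $[y^*,\infty)$ the function $x+\rho_n\gamma(x)$ has right derivative at least $\mathsf P(A\le y^*)>0$. Since $\mathsf E[\hat X]\ge y^*$, this proves (i).

*Step 4: the limit profile.* Take a subsequence with $g_n\to g$ as in Lemma 7.4. By (2.1) and (7.14),
$$\mathsf E_n[\hat X]\ge\mathsf E_n[Z_\tau-\hat N_\tau+f_n(U)]=y^*+\varepsilon_nW(g)+o(\varepsilon_n). \tag{7.17}$$
As $\gamma$ is nonnegative and convex,
$$\mathsf E[\gamma(\hat X)]\ge\gamma(\mathsf E[\hat X1_{\Omega_R^c}])-\gamma(0)\mathsf P(\Omega_R).$$
Since $\gamma$ is nonincreasing, (7.7) gives $\liminf\mathsf E[\gamma(\hat X)]\ge\gamma(y^*-\mu)$. Together with (7.13), (7.15) and (7.17), this yields
$$\varepsilon_nW(g)+\rho_n\gamma(y^*-\mu)\le-\varepsilon_n\Lambda(y^*-x)+\rho_n\gamma(x)+o(\varepsilon_n+\rho_n). \tag{7.18}$$

Suppose that $c<\infty$, and put $F(x):=\Lambda x+c\gamma(x)$. Dividing (7.18) by $\varepsilon_n$ gives
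$$(W(g)+\Lambda\mu)+F(y^*-\mu)\le\min_{[0,y^*]}F .$$
By (7.6), $g=\mu g^*$, and $y^*-\mu$ minimizes $F$ on $[0,y^*]$. The right derivative of $F$ is $\Lambda-c\,\mathsf P(A>x)$. It vanishes on an interval for at most countably many values of $\Lambda$, and $\Lambda$ has no atoms. So the minimizer is almost surely unique and equals $\min\{a_c,y^*\}$.

Suppose that $c=\infty$. Dividing (7.18) by $\rho_n$ and letting $x\uparrow y^*$ gives $\gamma(y^*-\mu)\le\gamma(y^*)$. Since $\gamma$ is strictly decreasing on $[0,\bar a)$, we get $\mu\le(y^*-\bar a)^+$. If $\bar a\ge y^*$, then $g=0$. Otherwise (7.16) and (7.17) give $W(g)\le-\Lambda(y^*-\bar a)$, and (7.6) forces $g=(y^*-\bar a)g^*$.

In all cases, therefore, $g_n\to(y^*-a_c)^+g^*$ in $L^2$ along the full sequence. Moreover
$$f_n(U)^+\le\hat X\le f_n(U)^++\theta(\hat N),\qquad \|\theta(\hat N)\|_2\le C+2H_n=o(\sqrt\kappa).$$
Together with (i), this proves (ii).

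*Step 5: the testing sample.* If $r_n=0$, then $\mu=y^*$. For fixed $R$, a testing sample of size $o(\kappa)$ misses $\Omega_R$ with probability tending to one. On that event, the average of $\hat X$ equals the average of $\hat X1_{\Omega_R^c}$. Assertion (iii) follows from Markov's inequality and (7.7). ■

### 7.6 Proof of Theorem 5.2

As in the proof of Theorem 4.2 of BBS, we use the curvature of
$$\psi(x):=\mathsf E[\max\{A,y^*+x\}]-\mathsf E[\max\{A,y^*\}]-x\,\mathsf P(A\le y^*).$$
This convex Lipschitz function satisfies $\psi(0)=\psi'(0)=0$, and $\psi''$ is continuous and positive near zero. Hence
$$C^{-1}\min\{x^2,|x|\}\le\psi(x)\le Cx^2. \tag{7.19}$$
For $f\in\mathcal P_K^0$ put $\Delta_f:=y+f-y^*$, which has mean zero. Up to an additive constant, the population objective $\mathsf E[\max\{A,(y+f)(U)\}]$ equals $L(f):=\mathsf E[\psi(\Delta_f(U))]$. Orthogonal projection provides $f_0\in\mathcal P_K^0$ with $\|\Delta_{f_0}\|_2=e_K$, so $L(f_0)\le Ce_K^2$.

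The first-order Cesàro means of Legendre series are uniformly bounded on $L^1$ (the zonal case of Cesàro summability on the two-dimensional sphere, see Dai and Xu [2013], Section 2.4). The associated de la Vallée Poussin means, applied in each variable, give linear maps $V_K$ into $\mathcal P_{2K}$ that fix $\mathcal P_K$ and are uniformly bounded on $L^1$ and $L^2$.

Let $t=\lambda h_n$ with $\lambda\ge1$. If $L(f)\le t$, write $f-f_0=p_1+p_2$, where
$$p_1:=V_K(\Delta_f1_{\{|\Delta_f|>1\}}),\qquad p_2:=V_K(\Delta_f1_{\{|\Delta_f|\le1\}}-\Delta_{f_0}).$$
By (7.19),
$$\|p_1\|_1\le Ct,\qquad\|p_2\|_2\le C\sqrt t. \tag{7.20}$$
Use symmetrization and contraction, then (7.4) for $p_1$ and the dimension of $\mathcal P_{2K}$ for $p_2$. For large $n$ this gives
$$\mathbb E\sup_{L(f)\le t}|Q_n(f)-Q_n(f_0)-L(f)+L(f_0)|\le C\Big(\varepsilon_nt+\sqrt{K^Dt/n}\Big)\le Ct(\varepsilon_n+\lambda^{-1/2}).$$

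For large $\lambda$ we have $L(f_0)\le t/2$. With probability at least $1-C(\varepsilon_n+\lambda^{-1/2})$, it follows that $Q_n(f)>Q_n(f_0)$ whenever $L(f)=t$. On this event, convexity of $Q_n$ and continuity of $L$ imply that every minimizer $f_n$ satisfies $L(f_n)<t$.

Finally, $|\hat X-y^*|\le|\Delta_{f_n}(U)|$. By (7.20) and the first part of (7.4),
$$\mathsf E[(\hat X-y^*)^2]\le3\big(e_K^2+\|p_2\|_2^2+\|p_1\|_\infty\|p_1\|_1\big)\le C(t+\kappa t^2).\qquad\blacksquare$$
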